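# Variable-Length Simulation of Quantum Channels: the Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** With shared randomness, a classical channel can be simulated without error at every rate above its capacity if only the expected message length is charged. We ask how far this freedom can improve the error exponent that Li and Yao obtained for fixed-length simulation of quantum channels. We consider finite-dimensional channels, free entanglement, one-way classical communication and worst-case purified distance. We determine the variable-length error exponent at every rate except one threshold, by a regularized formula with no critical rate. The threshold is the regularized Belavkin–Staszewski information of the channel, and the exponent is finite below it and infinite above it. The exponent is never smaller than the fixed-length converse bound of Li and Yao, and we give a single-letter necessary and sufficient condition for the two to agree away from the threshold. The condition holds for the qubit amplitude damping channel. For that channel, variable length does not improve the exponent at all below the critical rate.

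**Index Terms:** quantum channel simulation, variable-length coding, reliability function, sandwiched Rényi information, Belavkin–Staszewski relative entropy

## I. Introduction

Two parties with a noiseless channel can imitate a noisy one, and the reverse Shannon theorems say how much communication this takes. For a quantum channel $\mathcal N$ and parties who share entanglement, the answer is the mutual information $I(\mathcal N)$ per channel use [2], [3].

The classical theorem of Bennett, Shor, Smolin and Thapliyal [1] is stronger in one respect: its simulation is exact. The sender occasionally uses a long message, and the capacity is attained in expectation. A one-shot version holds as well [4]. The quantum theorem, by contrast, allows an error that vanishes with the blocklength.

Li and Yao [5] studied the speed at which it vanishes. For messages of fixed length $nr$, they proved that the optimal exponent of the purified distance satisfies

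$$\frac12\max_{0\le s\le1}s\big(r-I_{1+s}(\mathcal N)\big)\ \le\ E^{\rm sim}(\mathcal N,r)\ \le\ E_u(r):=\frac12\sup_{s\ge0}s\big(r-I_{1+s}(\mathcal N)\big), \tag{1}$$

where $I_\alpha$ is the sandwiched Rényi information. The bounds agree up to a rate $R_{\rm critical}$. Oufkir, Yao and Berta [6] showed that $E_u$ is the exponent of every classical-quantum channel, with no critical rate. For a classical channel, however, the finiteness of (1) is entirely due to the fixed message length. One might expect the same for quantum channels.

In this paper we show that the quantum situation is different, and we determine the improvement that variable length gives. For every finite-dimensional channel, and every expected rate $r$ other than one threshold, the exponent is

$$E^{\rm var}(\mathcal N,r)=\frac12\sup_{s\ge0}s\big(r-J_{1+s}(\mathcal N)\big).$$

Here $J_\alpha$ is a regularized quantity lying between $I$ and $I_\alpha$. Roughly speaking, the length of a message can depend on the input only through the environment of the channel. An error event can therefore be given a long message only if its environment state differs from those that ordinary inputs produce. This leads to a single-letter criterion for $J_\alpha=I_\alpha$, which the amplitude damping channel satisfies at every order.

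Two earlier works are closest to ours. Anshu, Garg, Harrow and Yao [7] characterized the one-shot expected cost of classical-quantum state splitting up to additive terms. They also showed that the expected cost of simulating one use of a channel can far exceed its capacity. Regula, Lami, Berta and Tomamichel [8] studied simulation with no-signalling assistance under maximal distance measures. They showed that the reverse Shannon theorem fails there, and identified the rate with the Belavkin–Staszewski information for amplitude damping and pure-state classical-quantum channels. Our threshold is a counterpart of their result, for all channels, with entanglement assistance and the usual distance. Our main contribution is the exponent below that threshold.

The proofs borrow several tools. The protocol subsamples a measurement, as in Winter's measurement compression [9], and flattens a spectrum by embezzlement, as in [10], [11]. We also use universal symmetric states [14] and the Chebyshev approximation of a product of projections [12], [13].

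Section II gives the definitions, and Section III develops two tools based on permutation symmetry. Section IV states the results. Sections V and VI contain the achievability and converse proofs, and Section VII discusses what remains open.

## II. Notation and Definitions

### A. Basic Notation

All systems are finite-dimensional, and $\log$ has base 2. Identity factors are often omitted, and negative powers are taken on the support. We write $\|\cdot\|_p$ for Schatten (quasi-)norms, $\pi_B$ for the maximally mixed state, and $\{Y\ge Y'\}$ for the projector onto the nonnegative eigenspaces of $Y-Y'$. The purified distance is $P=\sqrt{1-F^2}$, with $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. For channels it is maximized over all inputs, including a reference system.

Let $\mathcal N_{A\to B}$ have linearly independent Kraus operators $N_1,\dots,N_{|E|}$. Put $d=|A||B|$ and $R\cong A$. Define the injective operator

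$$K:\mathcal H_E\to\mathcal H_R\otimes\mathcal H_B,\qquad K|e\rangle=\sum_i|i\rangle\otimes N_e|i\rangle .$$

Then $\Gamma=KK^*$ is the Choi operator, $\operatorname{Tr}_B\Gamma=\mathbb 1_R$, and $\Gamma\le d\,\mathbb 1_R\otimes\pi_B$. Up to an isometry on the reference, a pure input is specified by its marginal $\rho$ on $R$. The output state and the (transposed) environment state are

$$\omega_\rho=\rho^{1/2}\Gamma\rho^{1/2},\qquad \tau_\rho=K^*\rho K .$$

Let $\mathcal T(\mathcal N)$ be the set of all $\tau_\rho$. Up to transposition, it is the set of outputs of the complementary channel. For $\mathcal N^{\otimes n}$ we use $K_n=K^{\otimes n}$.

### B. Quantum Entropies

We write $H$ for the von Neumann entropy and $D(\tau\|X)=\operatorname{Tr}\tau(\log\tau-\log X)$, also for unnormalized $X\ge0$. For $1<\alpha<\infty$, put $\theta=1-1/\alpha$. The sandwiched Rényi divergence and information are

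$$D_\alpha(\omega\|\Sigma)=\tfrac1\theta\log\big\|\Sigma^{-\theta/2}\omega\Sigma^{-\theta/2}\big\|_\alpha,\qquad I_\alpha(\mathcal N)=\max_\rho\min_\sigma D_\alpha(\omega_\rho\|\rho\otimes\sigma).$$

Both divergences are infinite if the support of the first argument is not contained in that of the second. The quantity $I_\alpha(\mathcal N)$ increases from $I(\mathcal N)=\max_\rho I(R:B)_{\omega_\rho}$ to a limit $I_{\max}(\mathcal N)$, and $s\mapsto sI_{1+s}(\mathcal N)$ is convex (see [5]).

We need an expression for $I_\alpha$ in which the environment appears (compare [15]). For states $\rho,\sigma,\tau$ on $R,B,E$, set

$$f(\rho,\sigma,\tau)=\operatorname{Tr}\big[(\rho^{1-\theta}\otimes\sigma^{-\theta})K\tau^\theta K^*\big],$$

$$G(\rho,\tau)=\inf_{\sigma>0}f(\rho,\sigma,\tau)=\big\|\operatorname{Tr}_R[\rho^{1-\theta}K\tau^\theta K^*]\big\|_{\frac1{1+\theta}},\qquad \Psi_\alpha(\tau)=\tfrac1\theta\log\max_\rho G(\rho,\tau).$$

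The second form of $G$ is the reverse Hölder inequality. The function $f$ is convex in $\sigma$, and it is jointly concave in $(\rho,\tau)$ by Lieb's theorem. Hölder's inequality gives $\max_\tau f=2^{\theta D_\alpha(\omega_\rho\|\rho\otimes\sigma)}$. Sion's minimax theorem therefore yields

$$I_\alpha(\mathcal N)=\max_\tau\Psi_\alpha(\tau),\qquad 2^{\theta\Psi_\alpha(\tau)}=\inf_{\sigma>0}\big\|\operatorname{Tr}_B[\sigma^{-\theta}K\tau^\theta K^*]\big\|_{1/\theta}. \tag{2}$$

The Belavkin–Staszewski relative entropy [16] is $\widehat D(\omega\|\Sigma)=\operatorname{Tr}\omega\log(\omega^{1/2}\Sigma^{-1}\omega^{1/2})$. For $\Sigma>0$ it is continuous, homogeneous, jointly convex and at least $D$, with equality for commuting arguments [17]. We define

$$\widehat I(\mathcal N)=\inf_{\sigma>0}\sup_{\rho>0}\widehat D(\omega_\rho\|\rho\otimes\sigma)=\inf_{\sigma>0}\max_{\tau\in\mathcal T(\mathcal N)}\operatorname{Tr}\tau\log(K^*\sigma^{-1}K). \tag{3}$$

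The second form follows from the polar decomposition of $\rho^{1/2}K$; see also [18].

**Definition 1.** A *test* for $\mathcal N$ consists of a state $\rho$ on $R$ and an operator $0\le T\le\mathbb 1$ on $RB$. With it we associate

$$X=K^*\rho^{1/2}T\rho^{1/2}K,\qquad \beta=\big\|\operatorname{Tr}_R[\rho T]\big\|_\infty,\qquad \Delta=\min_{\tau\in\mathcal T(\mathcal N)}D(\tau\|X).$$

For $1<\alpha\le\infty$, let

$$J_\alpha(\mathcal N)=\sup_{m\ge1}\ \sup\ \frac1m\Big(-\log\beta-\frac{\alpha}{\alpha-1}\Delta\Big), \tag{4}$$

where the inner supremum is over tests for $\mathcal N^{\otimes m}$ with $\Delta<\infty$. At $\alpha=\infty$ the coefficient of $\Delta$ is 1.

Note that $\beta=\max_\sigma\operatorname{Tr}T(\rho\otimes\sigma)$ and $\Delta\ge-\log\operatorname{Tr}X\ge0$. The test $T=\mathbb 1$ and the bound $\operatorname{Tr}X\le d\beta$ show that $0\le J_\alpha\le\log d$. Also $J_\infty=\sup_{\alpha<\infty}J_\alpha$.

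The following inequality is due to Hiai and Petz [19], with equality cases studied by Hiai [20]. A proof of the form we need is in the Appendix.

**Lemma 2.** For a state $\omega$, an operator $Y>0$ and $p>0$,

$$\operatorname{Tr}\omega\log(\omega^{p/2}Y\omega^{p/2})\ge p\operatorname{Tr}\omega\log\omega+\operatorname{Tr}\omega\log Y,$$

with equality only if $\omega$ and $Y$ commute.

### C. Variable-Length Simulation of Quantum Channels

**Definition 3** (*variable-length simulation*). Alice and Bob share an entangled state of any finite dimension. Alice measures the input together with her share and obtains a word $w$ from a finite prefix-free set of binary strings. She sends $w$, and Bob applies a channel $\mathcal D_w$ to his share. The *cost* is the expected length of $w$, maximized over input states. The *error* is the purified distance between the resulting channel and $\mathcal N$.

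**Definition 4** (*performance and reliability functions*). Let $P^{\rm var}(\mathcal N,c)$ be the infimum of the error over simulations of cost at most $c$. Define

$$E^{\rm var}(\mathcal N,r)=\liminf_{n\to\infty}\frac{-1}n\log P^{\rm var}(\mathcal N^{\otimes n},nr),\qquad L(\mathcal N)=\inf\{c:P^{\rm var}(\mathcal N,c)=0\}.$$

We call $L(\mathcal N)$ the *lossless cost*. Above this cost every positive error is achievable. The entanglement used may grow as the error decreases, and we do not claim that error zero is attained.

## III. Symmetry and Amplification

Put $q=(n+1)^{d^2}$. On $n$ copies of any of the systems $R$, $B$, $RB$ and $E$, let $\Pi_\lambda$ be the isotypic projectors of the symmetric group. Let $\chi_\lambda$ be the dimension of the irreducible representation $\lambda$, and put $\Omega=\sum_\lambda\Pi_\lambda/\chi_\lambda$. Call an operator *symmetric* if it commutes with all permutations. We use the following standard facts [14], [21].

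- We have $\operatorname{Tr}\Omega\le q$, and a symmetric Hermitian operator has at most $q$ distinct eigenvalues.
- A symmetric $Y\ge0$ commutes with $\Omega$ and satisfies $Y\le(\operatorname{Tr}Y)\Omega$.
- There is a probability measure $\mu$ such that every symmetric state on $R^n$ is at most $q\int\rho^{\otimes n}\,\mathrm d\mu(\rho)$.

For operators $Z$ from $E^n$ to $R^nB^n$, we introduce two norms, one for error and one for communication:

$$\|Z\|_{\rm e}^2=\|\operatorname{Tr}_{B^n}ZZ^*\|_\infty=\max_\rho\|\rho^{1/2}Z\|_2^2,\qquad \|Z\|_{\rm c}^2=\min\{\operatorname{Tr}S:ZZ^*\le\mathbb 1_{R^n}\otimes S\}.$$

The triangle inequality for the second follows from $(Z+Z')(Z+Z')^*\le ZZ^*/t+Z'Z'^*/(1-t)$ for $0<t<1$. Neither norm increases when $Z$ is multiplied on the right by a contraction, or on the left by a tensor product of contractions on $R^n$ and $B^n$. Given $0<\kappa\le1$, define a norm on operators $g$ on $E^n$ by

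$$\nu(g)=\min\big\{\|Z_0\|_{\rm e}+\sqrt\kappa\,\|Z_1\|_{\rm c}:\ K_ng=Z_0+Z_1\big\}.$$

A single test controls this norm. The projectors $\Pi_{abe}=\Pi_a^R\Pi_b^B\Pi_e^{RB}$ are mutually orthogonal and sum to the identity, and there are at most $q^3$ of them. The *universal test* with parameter $\kappa$ is

$$\rho_n=\frac{\Omega_R}{\operatorname{Tr}\Omega_R},\qquad T_n=\sum_{a,b,e}\min\Big\{1,\frac{\kappa\chi_a\chi_b}{\chi_e}\Big\}\Pi_{abe}.$$

Its operator on the environment is

$$X_n=\frac1{\operatorname{Tr}\Omega_R}\sum_{a,b,e}\min\Big\{\frac1{\chi_a},\frac{\kappa\chi_b}{\chi_e}\Big\}K_n^*\Pi_{abe}K_n. \tag{5}$$

**Lemma 5.** The universal test has $\beta\le q\kappa$. Every symmetric projector $Q$ on $E^n$ satisfies $\nu(Q)^2\le q^5\operatorname{Tr}QX_n$.

*Proof.* The operator $\operatorname{Tr}_{R^n}\Pi_{abe}$ is symmetric and supported on $\Pi_b^B$, so its norm is at most $\operatorname{Tr}\Pi_{abe}/\chi_b$. Hence

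$$\beta\le\kappa\sum_{a,b,e}\operatorname{Tr}\Pi_{abe}/\chi_e=\kappa\operatorname{Tr}\Omega_{RB}\le q\kappa.$$

Next let $Z=\Pi_{abe}K_nQ$ and $u=\|Z\|_2^2$. Since $ZZ^*$ is symmetric, we have $\|Z\|_{\rm e}^2\le u/\chi_a$ and $ZZ^*\le(u/\chi_e)\mathbb 1\otimes\Pi_b^B$. The latter gives $\|Z\|_{\rm c}^2\le qu\chi_b/\chi_e$. Assign $Z$ to $Z_0$ or to $Z_1$ according to which term attains the minimum in (5). Summing over the blocks and applying the Cauchy–Schwarz inequality gives the claim. ∎

The next lemma starts from projectors that each accept one tensor-power state with small probability. It produces a single projector that accepts the environment of every input, including entangled inputs, with high probability. The proof is in the Appendix.

**Lemma 6.** Suppose that for each $\tau\in\mathcal T(\mathcal N)$ there is a symmetric projector $Q$ with $\operatorname{Tr}Q\tau^{\otimes n}\ge n^{-2}$ and $\nu(Q)\le\epsilon$. Then there is a projector $\Lambda$ with

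$$\nu(\Lambda)\le2^{o(n)}\epsilon,\qquad \max_{\tau_n\in\mathcal T(\mathcal N^{\otimes n})}\operatorname{Tr}(\mathbb 1-\Lambda)\tau_n=o(1).$$

The $o(\cdot)$ terms depend only on $n$ and $\mathcal N$.

## IV. Main Results

Throughout, $\mathcal N$ is a finite-dimensional quantum channel. We begin with two one-shot statements.

**Theorem 7.** There is an absolute constant $c_0$ such that

$$\widehat I(\mathcal N)\le L(\mathcal N)\le\widehat I(\mathcal N)+6\log\log(4d)+c_0 .$$

**Theorem 8.** Suppose $\mathcal N$ has a simulation of cost at most $c$ and error at most $\epsilon$. For every test, every $\tau\in\mathcal T(\mathcal N)$ and every $\ell>c$, there is an operator $0\le\Lambda\le\mathbb 1_E$ with

$$\sqrt{\operatorname{Tr}\Lambda\tau}\ge\sqrt{1-c/\ell}-2\epsilon,\qquad \sqrt{\operatorname{Tr}\Lambda X}\le\sqrt{2^\ell\beta}+2\epsilon .$$

Our main result is the reliability function. The term $s=0$ below is read as zero.

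**Theorem 9.** The threshold $J_\infty(\mathcal N)$ satisfies

$$J_\infty(\mathcal N)=\lim_{n\to\infty}\tfrac1nL(\mathcal N^{\otimes n})=\lim_{n\to\infty}\tfrac1n\widehat I(\mathcal N^{\otimes n}). \tag{6}$$

For every $r\ge0$ with $r\ne J_\infty(\mathcal N)$, the lower limit in Definition 4 is a limit, and

$$E^{\rm var}(\mathcal N,r)=\frac12\sup_{s\ge0}s\big(r-J_{1+s}(\mathcal N)\big). \tag{7}$$

This is finite for $r<J_\infty(\mathcal N)$ and infinite for $r>J_\infty(\mathcal N)$. The inequality "$\ge$" in (7) also holds at the threshold.

Although $J_\alpha$ is regularized, one copy of the channel decides whether it equals $I_\alpha$.

**Theorem 10.** For $1<\alpha<\infty$,

$$I(\mathcal N)\le J_\alpha(\mathcal N)\le\max_{\tau\in\mathcal T(\mathcal N)}\Psi_\alpha(\tau)\le I_\alpha(\mathcal N). \tag{8}$$

Moreover, $J_\alpha(\mathcal N)=I_\alpha(\mathcal N)$ if and only if $\mathcal T(\mathcal N)$ contains a maximizer of $\Psi_\alpha$ over all states on $E$.

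Consequently $E^{\rm var}(\mathcal N,r)\ge E_u(r)$ for all $r\ge0$. If the condition holds for every $\alpha$, then $E^{\rm var}(\mathcal N,r)=E_u(r)$ for all $r\ne I_{\max}(\mathcal N)$. If it fails for some $\alpha$, then $E^{\rm var}>E_u$ on an interval of rates.

**Corollary 11.** Let $\mathcal N$ be a qubit amplitude damping channel of transmissivity $\eta\in(0,1)$, or a classical-quantum channel with pure outputs. Then

$$E^{\rm var}(\mathcal N,r)=E_u(r)\qquad\text{for all }r\ne I_{\max}(\mathcal N).$$

In particular, $E^{\rm var}(\mathcal N,r)=E^{\rm sim}(\mathcal N,r)$ for $r<R_{\rm critical}$. For amplitude damping, $I_{\max}(\mathcal N)=2\log(1+\sqrt\eta)$.

At $\eta=1/2$ the capacity is one bit, while the exponent stays finite up to about $1.543$ bits. The next result shows that some gap of this kind is present whenever an optimal output fails to commute with the product of its marginals.

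**Corollary 12.** Let $\rho$ attain $I(\mathcal N)$, and let $\sigma=\operatorname{Tr}_R\omega_\rho$. If $\omega_\rho$ does not commute with $\rho\otimes\sigma$, then $J_\infty(\mathcal N)>I(\mathcal N)$. If they commute and $\rho>0$, then $J_\infty(\mathcal N)=I(\mathcal N)$.

The depolarizing channel, which is the example treated in [5], falls in the second case. Its variable-length exponent is infinite at every rate above capacity.

## V. Achievability Bounds

### A. A One-Shot Protocol

**Proposition 13.** Suppose $\Gamma=\sum_{j=1}^k\Gamma_j$, where $0\le\Gamma_j\le2^{c_j}\mathbb 1_R\otimes\sigma$ for a state $\sigma$ and numbers $c_j\ge0$. Then, with an absolute constant in the last term,

$$L(\mathcal N)\le\max_\rho\sum_jc_j\operatorname{Tr}[\rho\Gamma_j]+\log k+5\log\log(4d)+O(1).$$

*Proof.* Let $V_j:A\to BE_j$ dilate the completely positive map with Choi operator $\Gamma_j$. Then $\sum_jV_j^*V_j=\mathbb 1$.

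*Flattening.* Round each eigenvalue of $\sigma$ up to the nearest number $2^a/|B|$ with integer $0\le a\le\lceil\log|B|\rceil$. This gives $\sigma'=\sum_a2^aP_a/|B|\ge\sigma$ with $\operatorname{Tr}\sigma'\le3$, where the $P_a$ are orthogonal projectors summing to $\mathbb 1_B$. Let $\Phi_m$ denote the maximally entangled state of rank $m$, and set

$$V_j'=\sum_aP_aV_j\otimes|\Phi_{2^a}\rangle\otimes|a\rangle .$$

System $B$ together with the first half of $\Phi_{2^a}$ forms the space $C=\bigoplus_aP_a\mathcal H_B\otimes\mathbb C^{2^a}$, with $|C|\le3|B|$. The induced channel from $B$ to $C$ sends $\sigma'$ to $\mathbb 1_C/|B|$. Hence the map from $A$ to $C$ defined by $V_j'$ has a Choi operator of norm at most $2^{c_j}/|B|$.

*Subsampled teleportation.* Alice and Bob share $\Phi_{|C|}$, with Alice's half called $C'$. For a Weyl operator $U$, let $\Phi^U_{CC'}$ be the corresponding Bell vector, and put $Y_{j,U}=|C|\langle\Phi^U|V_j'$. Applying this operator to $AC'$ implements $U^*V_j'$, with $C$ in Bob's hands.

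Up to a transpose and a unitary conjugation, $Y_{j,U}^*Y_{j,U}$ is $|C|$ times the Choi operator just considered. So, for uniformly random $U$,

$$\|Y_{j,U}^*Y_{j,U}\|_\infty\le3\cdot2^{c_j},\qquad \mathbb E\,Y_{j,U}^*Y_{j,U}=V_j^*V_j\otimes\mathbb 1_{C'} .$$

Let $\delta=1/\log(4d)$ and $M_j=\lceil9\cdot2^{c_j}\delta^{-2}\ln(4d)\rceil$. For each $j$, draw $M_j$ independent Weyl operators, obtaining operators $Y_{j,l}$. Put

$$\Xi=\sum_{j,l}Y_{j,l}^*Y_{j,l}/M_j .$$

We use the matrix Chernoff bound [22]. For a sum of independent positive $m\times m$ matrices, each of norm at most $t$ and with total mean $\mathbb 1$, the norm exceeds $1+\delta$ with probability at most $m\,\mathrm e^{-\delta^2/(3t)}$, for $0<\delta\le1$. Here $m\le3d$, so this probability is at most $3/4$. Fix a sample with $\Xi\le(1+\delta)\mathbb 1$.

Alice measures with the Kraus operators $Y_{j,l}/\sqrt{(1+\delta)M_j}$ and the failure operator $(\mathbb 1-\Xi/(1+\delta))^{1/2}$. Her first bit says whether she failed.

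*Failure.* This has probability $\delta/(1+\delta)$ for every input. The map from the input to the joint state after failure is therefore a multiple of an isometry. Alice teleports $AC'$ using $2\lceil\log(3d)\rceil$ bits. Bob inverts the isometry and applies $\mathcal N$. This branch adds $O(1)$ to the cost.

*Success.* Alice sends $j$ and $l$, and Bob corrects $U$. They have now implemented $V_j'$ exactly, and it remains to remove $\Phi_{2^a}$ and the label $a$.

By [11], for each $\epsilon>0$ there is a shared state with the following property. For every $a$, suitable local unitaries convert $\Phi_{2^a}$ into $|00\rangle$ and return the shared state, with error at most $\epsilon$ in vector norm. Alice controls her unitary on $|a\rangle$, and Bob controls his on $P_a$. The terms with different $a$ are orthogonal, so the total error is at most $\epsilon$. Alice then teleports the label register, and Bob resets it by a unitary controlled on $P_a$. This leaves $V_j$.

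The protocol has error at most $\epsilon$, and its message lengths do not depend on $\epsilon$. A successful message with label $j$ has length at most $c_j+\log k+5\log\log(4d)+O(1)$. That label occurs with probability at most $\operatorname{Tr}[\rho\Gamma_j]$. ∎

*Proof of Theorem 7: upper bound.* In (3), replace $\sigma$ by $(\sigma+\pi_B)/2$. This raises the value by at most 1 and ensures that $Y=K^*\sigma^{-1}K\le2d\,\mathbb 1$.

Let $Q_0$ be the spectral projector of $Y$ for $(0,1]$, and let $Q_j$ be the one for $(2^{j-1},2^j]$, where $1\le j\le\lceil\log(2d)\rceil$. Then $\Gamma_j=KQ_jK^*\le2^j\mathbb 1\otimes\sigma$. Since $KY^{-1}K^*\le\mathbb 1\otimes\sigma$, we have $\operatorname{Tr}\tau_\rho Y^{-1}\le1$. Jensen's inequality now gives

$$\sum_jj\operatorname{Tr}\tau_\rho Q_j\le1+\operatorname{Tr}\tau_\rho\log(\mathbb 1+Y)\le2+\operatorname{Tr}\tau_\rho\log Y .$$

Apply Proposition 13. ∎

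### B. Asymptotic Achievability

**Proposition 14.** Fix $z\ge0$ and $x\le z$, and let $\kappa=2^{-nz}$. Suppose that, uniformly in $\tau\in\mathcal T(\mathcal N)$,

$$D(\tau^{\otimes n}\|X_n)\ge nx-O(\log n).$$

1. If $x>0$, then $E^{\rm var}(\mathcal N,r)\ge x/2$ for all $r>z-x$.
2. If $z=\log d$, then $L(\mathcal N^{\otimes n})\le n(z-x)+o(n)$.

*Proof.* By (5) and the injectivity of $K$, we have $X_n\ge2^{-c'n}\mathbb 1$ for a constant $c'$. Let $\tau'$ be the pinching of $\tau^{\otimes n}$ by the eigenspaces of $X_n$. There are at most $q$ of these, so

$$D':=D(\tau'\|X_n)\ge D(\tau^{\otimes n}\|X_n)-\log q .$$

The log-likelihood ratio of the commuting pair $(\tau',X_n)$ has mean $D'\ge0$ and is at most $c'n$. Hence the symmetric projector $Q=\{\tau'\ge2^{D'-1}X_n\}$ satisfies

$$\operatorname{Tr}Q\tau^{\otimes n}=\operatorname{Tr}Q\tau'\ge\frac1{c'n+1},\qquad \operatorname{Tr}QX_n\le2^{1-D'} .$$

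Lemmas 5 and 6 give a projector $\Lambda$ and a decomposition $K_n\Lambda=Z_0+Z_1$ with

$$\|Z_0\|_{\rm e}\le\epsilon:=2^{-nx/2+o(n)},\qquad \|Z_1\|_{\rm c}^2\le2^{n(z-x)+o(n)},\qquad \|K_n(\mathbb 1-\Lambda)\|_{\rm e}=o(1).$$

Multiplying on the right by $\Lambda$, we may assume $Z_i=Z_i\Lambda$. In case 1, $\epsilon\le1/2$ for large $n$. In case 2, every $Z$ satisfies $ZZ^*\le|A|^n\|Z\|_{\rm e}^2\mathbb 1$, and so $\sqrt\kappa\|Z\|_{\rm c}\le\|Z\|_{\rm e}$. We may then take $Z_0=0$.

Put $W=\operatorname{Tr}_{B^n}(K_n-Z_0)(K_n-Z_0)^*$. The triangle inequality, applied to each unit vector of $R^n$, gives $\|W^{1/2}-\mathbb 1\|_\infty\le\|Z_0\|_{\rm e}$. Define

$$K'=W^{-1/2}(K_n-Z_0).$$

Then $K'K'^*$ is the Choi operator of a channel $\mathcal M$, and

$$P(\mathcal M,\mathcal N^{\otimes n})\le\|K'-K_n\|_{\rm e}\le2\|Z_0\|_{\rm e}.$$

Split this Choi operator into $\Gamma_1=K'\Lambda K'^*$ and $\Gamma_2=K'(\mathbb 1-\Lambda)K'^*$. Since $K'\Lambda=W^{-1/2}Z_1$, there is a state $\sigma$ with $\Gamma_1\le2^{n(z-x)+o(n)}\mathbb 1\otimes\sigma$. Also $\Gamma_2\le d^n\mathbb 1\otimes\pi_{B^n}$, and $\operatorname{Tr}[\rho\Gamma_2]=o(1)$ uniformly in $\rho$.

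Proposition 13, with the state $(\sigma+\pi_{B^n})/2$, gives $L(\mathcal M)\le n(z-x)+o(n)$. Both claims follow. ∎

*Proof of Theorem 9: achievability.* Let $s>0$ and $J\ge0$. Suppose that for every $z\ge0$, with $\kappa=2^{-nz}$, we have uniformly in $\tau\in\mathcal T(\mathcal N)$

$$D(\tau^{\otimes n}\|X_n)\ge\frac s{1+s}\,n(z-J)-O(\log n). \tag{9}$$

For $J<r'<r$, apply Proposition 14 with $x=s(r'-J)$ and $z=r'+x$. Letting $r'\uparrow r$ gives

$$E^{\rm var}(\mathcal N,r)\ge\frac s2(r-J). \tag{10}$$

For $r\le J$ this bound is trivial.

Applying the definition (4) to the universal test, which has $\beta\le q\kappa$, gives (9) with $J=J_{1+s}(\mathcal N)$. This proves "$\ge$" in (7) for every $r$.

Likewise, (4) at $\alpha=\infty$ lets us use Proposition 14 with $z=\log d$ and $x=z-J_\infty(\mathcal N)$. Hence

$$L(\mathcal N^{\otimes n})\le nJ_\infty(\mathcal N)+o(n). \tag{11}$$

∎

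## VI. Converse Bounds

### A. One-Shot Converse Bounds

Let $\Gamma_w$ be the Choi operator of the branch of a simulation in which $w$ is sent. As in the converse of [5], we have

$$\Gamma_w\le\mathbb 1_R\otimes\sigma_w\quad\text{for some state }\sigma_w. \tag{12}$$

Indeed, the maps taking the input to Bob's unnormalized share, one for each word, sum to a constant channel. Each is therefore dominated by that channel in the completely positive order. Composing with $\mathcal D_w$ gives (12).

*Proof of Theorem 7: lower bound.* Consider a simulation $\mathcal M$ of cost at most $c$, and fix $0<\delta<1$. By Kraft's inequality there is a probability distribution $p$ with $p_w\ge2^{-|w|}$. Put $\sigma_w'=(1-\delta)\sigma_w+\delta\pi_B$ and $\sigma=\sum_wp_w\sigma_w'$.

Let $\rho>0$. Joint convexity, homogeneity and (12) give

$$\widehat D\Big(\sum_w\rho^{1/2}\Gamma_w\rho^{1/2}\,\Big\|\,\rho\otimes\sigma\Big)\le\sum_w\operatorname{Tr}[\rho\Gamma_w]\log\frac{2^{|w|}}{1-\delta}\le c-\log(1-\delta).$$

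If $P^{\rm var}(\mathcal N,c)=0$, let $\mathcal M$ tend to $\mathcal N$ along a sequence for which $\sigma$ converges. Since $\sigma\ge\delta\pi_B$, continuity gives $\widehat I(\mathcal N)\le c-\log(1-\delta)$. Finally let $\delta\downarrow0$. ∎

*Proof of Theorem 8.* Let $\Gamma_{\rm s}$ be the sum of the $\Gamma_w$ with $|w|\le\ell$, and let $\Gamma_{\rm l}$ be the sum of the others. The first sum has at most $2^\ell$ terms. Consider the block row $\tilde K=[\Gamma_{\rm s}^{1/2},\Gamma_{\rm l}^{1/2}]$, and let $\Pi$ project onto the first block of its domain.

Write $\tau=\tau_{\rho'}$ and $\bar\rho=(\rho+\rho')/2$. On input $\bar\rho$, the fidelity of the ideal and simulated outputs is $\|K^*\bar\rho\tilde K\|_1\ge1-\epsilon^2$. By the polar decomposition there is $W$ with $WW^*=\mathbb 1_E$ and

$$\|\bar\rho^{1/2}(\tilde K-KW)\|_2^2\le2\epsilon^2 .$$

Since $\rho,\rho'\le2\bar\rho$, both $\|\rho^{1/2}(\tilde K-KW)\|_2$ and $\|\rho'^{1/2}(\tilde K-KW)\|_2$ are at most $2\epsilon$.

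Set $\Lambda=W\Pi W^*$. Then

$$\sqrt{\operatorname{Tr}\Lambda\tau}=\|\rho'^{1/2}KW\Pi\|_2\ge\sqrt{\operatorname{Tr}[\rho'\Gamma_{\rm s}]}-2\epsilon,$$

$$\sqrt{\operatorname{Tr}\Lambda X}=\|T^{1/2}\rho^{1/2}KW\Pi\|_2\le\sqrt{\operatorname{Tr}[T\rho^{1/2}\Gamma_{\rm s}\rho^{1/2}]}+2\epsilon .$$

By Markov's inequality, the trace on the right of the first line is at least $1-c/\ell$. By (12), the one in the second line is at most $2^\ell\beta$. ∎

### B. Final Proof of the Reliability Function

*Proof of Theorem 9: converse.* To a test for $\mathcal N^{\otimes m}$ with $\Delta<\infty$, associate the pair

$$x=\frac\Delta m,\qquad y=\frac{-\log\beta-\Delta}m .$$

Then $J_{1+s}=\sup(y-x/s)$ and $J_\infty=\sup y$, with suprema over all such pairs. We claim that

$$\limsup_{n\to\infty}\frac{-1}n\log P^{\rm var}(\mathcal N^{\otimes n},nr)\le\frac x2\qquad\text{whenever }0\le r<y. \tag{13}$$

Let $\tau$ attain $\Delta$, choose $r<r'<y$, and put $k=\lfloor n/m\rfloor$. Take a simulation of $\mathcal N^{\otimes n}$ with cost at most $nr$ and error $\epsilon$. Fixing the surplus inputs and discarding their outputs gives a simulation of $\mathcal N^{\otimes km}$. Apply Theorem 8 to it with $\ell=nr'$ and with the $k$-th tensor powers of the test and of $\tau$.

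We may assume $\epsilon\le\frac14\sqrt{1-r/r'}$, since otherwise the error is bounded below by a constant. Then $\operatorname{Tr}\Lambda\tau^{\otimes k}\ge(1-r/r')/4$. The strong converse of the quantum Stein lemma [23] states that a fixed positive lower bound on $\operatorname{Tr}\Lambda\tau^{\otimes k}$ forces

$$\operatorname{Tr}\Lambda X^{\otimes k}\ge2^{-kD(\tau\|X)-o(k)}=2^{-nx-o(n)} .$$

The term $2^\ell\beta^k=2^{-nx-n(y-r')+O(1)}$ is exponentially smaller. Therefore $\epsilon\ge2^{-nx/2-o(n)}$, which proves (13).

Let $\xi(r)=\inf\{x:y>r\}$. This function is finite and nondecreasing on $(-\infty,J_\infty)$. Under tensor products of tests, $\beta$ is multiplicative and $\Delta$ is subadditive. Hence $\xi$ is convex.

Fix $0\le r<J_\infty$ and a subgradient $s\ge0$ of $\xi$ at $r$. For every pair and every $r''<y$, we have $x\ge\xi(r'')\ge\xi(r)+s(r''-r)$. Letting $r''\uparrow y$ gives

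$$x\ge\xi(r)+s(y-r).$$

If $s>0$, this says that $\xi(r)\le s(r-J_{1+s})$. If $s=0$, the test $T=\mathbb 1$ gives $\xi(r)=0$. Together with (13) and the achievability bound, this proves (7), the existence of the limit and its finiteness for $r<J_\infty$. For $r>J_\infty$, the achievability bound is already infinite.

Finally, (13) shows that $P^{\rm var}(\mathcal N^{\otimes n},nr)>0$ for $r<J_\infty$ and large $n$. With (11) and Theorem 7, this gives (6). ∎

### C. The Single-Letter Criterion

We construct tests from the typical subspaces of a tilted state.

**Lemma 15.** Let $0\le\theta<1$. Let $\rho,\sigma,\tau$ be states such that $\sigma$ and $\tau$ have the same supports as $\operatorname{Tr}_R\omega_\rho$ and $\tau_\rho$, respectively. Suppose that, for some $v>0$, the operator

$$Z=v^{-1/2}(\rho^{(1-\theta)/2}\otimes\sigma^{-\theta/2})K\tau^{\theta/2}$$

satisfies

$$\operatorname{Tr}_BZZ^*=\rho,\qquad \operatorname{Tr}_RZZ^*=\sigma,\qquad Z^*Z=\tau. \tag{14}$$

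Put $h=H(\rho)+H(\sigma)-H(\tau)$. Then there are tests for $\mathcal N^{\otimes n}$ with

$$\beta\le2^{-nh+o(n)},\qquad D(\tau^{\otimes n}\|X)\le n(\theta h-\log v)+o(n).$$

*Proof.* Let $\delta=n^{-1/4}$. Let $Q_R$, $Q_B$ and $Q$ be the typical projectors of $\rho^{\otimes n}$, $\sigma^{\otimes n}$ and $(ZZ^*)^{\otimes n}$. Each retains the eigenvalues in $[2^{-n(H+\delta)},2^{-n(H-\delta)}]$, for the corresponding entropy $H$. Note that $H(ZZ^*)=H(\tau)$. Define the contractions

$$M_R=2^{-n\theta(H(\rho)+\delta)/2}(\rho^{-\theta/2})^{\otimes n}Q_R,\qquad M_B=2^{-n\theta(H(\sigma)+\delta)/2}(\sigma^{-\theta/2})^{\otimes n}Q_B .$$

We use the input $\rho^{\otimes n}$ and the operator

$$T=\tfrac12\big[(M_R\otimes M_B)Q(M_R\otimes M_B)+d^{-n}\mathbb 1\big].$$

Typicality and (14) give

$$M_R\rho^{\otimes n}M_R\le2^{-n(H(\rho)-\delta)},\qquad \operatorname{Tr}_{R^n}Q\le2^{n(H(\tau)+\delta)}\sigma^{\otimes n},\qquad M_B\sigma^{\otimes n}M_B\le2^{-n(H(\sigma)-\delta)} .$$

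Since $h\le\log d$, it follows that $\beta\le2^{-n(h-3\delta)}$.

Write $Z=U\tau^{1/2}$, where $U$ is an isometry on the support of $\tau$. Put

$$Y=(U^*)^{\otimes n}(Q_R\otimes Q_B)Q(Q_R\otimes Q_B)U^{\otimes n}.$$

Then $0\le Y\le\mathbb 1$, and $\operatorname{Tr}\tau^{\otimes n}Y\to1$ by (14). By the assumption on supports, there is a constant $c'>0$ such that, on the support of $\tau^{\otimes n}$,

$$X\ge\tfrac12v^n2^{-n\theta(H(\rho)+H(\sigma)+2\delta)}\,(\tau^{\otimes n})^{\frac{1-\theta}2}\big(Y+2^{-c'n}\big)(\tau^{\otimes n})^{\frac{1-\theta}2}.$$

Concavity of the logarithm gives $\log(Y+2^{-c'n})\ge-c'n(\mathbb 1-Y)$. Operator monotonicity and Lemma 2 now yield

$$\operatorname{Tr}\tau^{\otimes n}\log X\ge n\log v-n\theta\big(H(\rho)+H(\sigma)\big)-n(1-\theta)H(\tau)-o(n).$$

This is the second claim. ∎

**Lemma 16.** Let $\theta=1-1/\alpha$, and let $(\rho,\tau)$ maximize $G$. Then the hypotheses of Lemma 15 hold for some $\sigma$, with $v=2^{\theta I_\alpha(\mathcal N)}$.

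*Proof.* Let $\sigma$ minimize $D_\alpha(\omega_\rho\|\rho\otimes\sigma)$. By data processing, we may take its support to be that of $\operatorname{Tr}_R\omega_\rho$. With $Y=K^*(\rho^{1-\theta}\otimes\sigma^{-\theta})K$, we have

$$v=G(\rho,\tau)\le f(\rho,\sigma,\tau)=\operatorname{Tr}\tau^\theta Y\le\|Y\|_\alpha\le v .$$

Equality in Hölder's inequality gives $Y=v\tau^{1-\theta}$. So $\tau$ has the support of $\tau_\rho$, and $Z^*Z=\tau$. Equality in the reverse Hölder inequality gives $\operatorname{Tr}_R[\rho^{1-\theta}K\tau^\theta K^*]=v\sigma^{1+\theta}$, that is, $\operatorname{Tr}_RZZ^*=\sigma$.

Now vary $\rho$ among states with the same support. There $G(\cdot,\tau)$ is smooth and has a maximum at $\rho$. It is bounded above by $f(\cdot,\sigma,\tau)$, with equality at $\rho$. So $\rho$ is a stationary point of the concave function $f(\cdot,\sigma,\tau)$, and hence a maximizer on this support. Equality in Hölder's inequality gives $\operatorname{Tr}_BZZ^*=\rho$. ∎

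*Proof of Theorem 10.* Apply Lemma 15 with $\theta=0$, $v=1$, $\sigma=\operatorname{Tr}_R\omega_\rho$ and $\tau=\tau_\rho$. This gives $J_\alpha\ge I(R:B)_{\omega_\rho}$ for every $\rho$, which is the first inequality in (8). The third follows from (2).

For the second, let $s=\alpha-1$, $\theta=s/(1+s)$ and $J=\max_{\tau\in\mathcal T(\mathcal N)}\Psi_\alpha(\tau)$. We have $J\ge0$, because $G(\rho,\tau_\rho)=1$ for pure $\rho$. Given $\tau\in\mathcal T(\mathcal N)$, put $Y=(\tau^{\otimes n})^\theta\Omega_E^{-\theta}$. Then

$$\operatorname{Tr}\tau^{\otimes n}\log Y=\theta D(\tau^{\otimes n}\|\Omega_E)\ge-\log q .$$

Use $\min\{u,u'\}\le u^{1-\theta}u'^\theta$ in (5), together with $K_n\Pi_e^E=\Pi_e^{RB}K_n$. This gives

$$\operatorname{Tr}YX_n\le\kappa^\theta\operatorname{Tr}\big[(\Omega_R^{1-\theta}\otimes\Omega_B^{-\theta})(K\tau^\theta K^*)^{\otimes n}\big]\le q\,\kappa^\theta2^{n\theta J}.$$

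The last step uses $\Omega_B\ge\sigma^{\otimes n}$ for every state $\sigma$, then Hölder's inequality on $R^n$, and then (2).

The variational inequality $D(\omega\|X)\ge\operatorname{Tr}\omega\log Y-\log\operatorname{Tr}YX$ now shows that (9) holds with this $J$, and hence so does (10). Comparing (10) with (13) gives $x\ge s(y-J)$ for every pair with $y>J$. For $y\le J$ that inequality is trivial. Thus $J_\alpha\le J$.

By (8), equality $J_\alpha=I_\alpha$ forces $\mathcal T(\mathcal N)$ to contain a maximizer of $\Psi_\alpha$. Conversely, let $\tau\in\mathcal T(\mathcal N)$ be a maximizer. Then $\tau^{\otimes n}\in\mathcal T(\mathcal N^{\otimes n})$, and Lemmas 15 and 16 give

$$J_\alpha\ge h-\tfrac1\theta(\theta h-\log v)=I_\alpha .$$

The inequality $E^{\rm var}\ge E_u$ and the equality statement follow from Theorem 9. Finally, suppose $J_\alpha<I_\alpha$. By convexity of $sI_{1+s}$, there is $r_0>0$ at which $s=\alpha-1$ attains the supremum defining $E_u$. For $r\le r_0$ sufficiently close to $r_0$,

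$$E^{\rm var}(\mathcal N,r)\ge\tfrac s2(r-J_\alpha)>E_u(r_0)\ge E_u(r).$$

∎

Corollary 11 is verified in the Appendix.

*Proof of Corollary 12.* Write $\omega=\omega_\rho$ and $\Sigma=\rho\otimes\sigma$, and work on the support of $\Sigma$. Take $T=t\,\Sigma^{-1/2}\omega\Sigma^{-1/2}$, with $t>0$ small enough that $T\le\mathbb 1$. Then $\beta=t$ and $X=t\,(K^*\rho^{1/2}\Sigma^{-1/2}\rho^{1/2}K)^2$. By the polar decomposition of $\rho^{1/2}K$ and Lemma 2,

$$J_\infty\ge-\log\beta-D(\tau_\rho\|X)=2\operatorname{Tr}\omega\log(\omega^{1/2}\Sigma^{-1/2}\omega^{1/2})+H(\omega)\ge D(\omega\|\Sigma)=I(\mathcal N).$$

The last inequality is strict unless $\omega$ and $\Sigma$ commute.

Now suppose they commute and $\rho>0$. Restrict $B$ to the support of $\sigma$, which contains all outputs. For $\rho'>0$, the affine function $\rho'\mapsto\operatorname{Tr}\tau_{\rho'}\log(K^*\sigma^{-1}K)$ is at least the smooth function $I(R:B)_{\omega_{\rho'}}$. The two are equal at $\rho$, where the latter has an interior maximum. The affine function is therefore constant and equal to $I(\mathcal N)$.

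The single-site marginals of a state in $\mathcal T(\mathcal N^{\otimes n})$ lie in $\mathcal T(\mathcal N)$. Using $\sigma^{\otimes n}$ in (3) thus gives $\widehat I(\mathcal N^{\otimes n})\le nI(\mathcal N)$, and (6) completes the proof. ∎

## VII. Conclusion and Discussion

We have determined the variable-length reliability function of every finite-dimensional quantum channel, apart from its value at one rate. The improvement over the exponent of Li and Yao can be infinite, as for classical and depolarizing channels. It can also be zero, as for amplitude damping below the critical rate. In the latter case the error persists even when occasional messages may be arbitrarily long.

Three questions remain. First, we do not know a single-letter expression for $J_\alpha$ in general. Second, we have not determined the exponent at $r=J_\infty(\mathcal N)$. Third, our protocol attains $E_u$ at high rates by using rare long messages, so it does not determine the fixed-length reliability function above $R_{\rm critical}$.

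## Appendix

*Proof of Lemma 2.* We use natural logarithms. First let $\omega>0$, and put $Y_u=\omega^{u/2}Y\omega^{u/2}$. Work in an eigenbasis of $Y_u$, with eigenvalues $y_i$, and write $\zeta=\ln y_i-\ln y_j$. The $(i,j)$ entry of $\frac{\mathrm d}{\mathrm du}\ln Y_u$ is the corresponding entry of $\ln\omega$ multiplied by

$$\frac\zeta2\coth\frac\zeta2=1+\sum_{k\ge1}\frac{2\zeta^2}{\zeta^2+4\pi^2k^2}=1+\sum_{k\ge1}\int_{\mathbb R}2\pi k\,\mathrm e^{-2\pi k|t|}(1-\mathrm e^{i\zeta t})\,\mathrm dt .$$

Therefore

$$\frac{\mathrm d}{\mathrm du}\operatorname{Tr}\omega\ln Y_u=\operatorname{Tr}\omega\ln\omega+\sum_{k\ge1}\int_{\mathbb R}2\pi k\,\mathrm e^{-2\pi k|t|}D(\omega\|Y_u^{it}\omega Y_u^{-it})\,\mathrm dt .$$

The sum is nonnegative. It vanishes only if $\omega$ commutes with $Y_u$, or equivalently with $Y$. Integrating over $0\le u\le p$ proves the claim.

If $\omega$ has support projector $Q$, apply this to $QYQ$ on the range of $Q$. On that range,

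$$\ln(QYQ)-Q(\ln Y)Q=\int_0^\infty\big[Q(Y+t)^{-1}Q-(QYQ+t)^{-1}\big]\mathrm dt .$$

By the Schur complement formula, the integrand is positive semidefinite and vanishes only if $Q$ commutes with $Y$. ∎

*Proof of Lemma 6.* Let $n$ be large and $k=\lceil n^{2/3}\rceil$. With $\mathsf T_k$ the Chebyshev polynomial, put

$$p(t)=\frac{\mathsf T_k\big(1+2(1-t)/n\big)}{\mathsf T_k(1+2/n)},\qquad \gamma=2\big(1+2/\sqrt n\big)^{-k}=2^{-\Theta(n^{1/6})}.$$

Then $p(0)=1$, and $|p|\le\gamma\le1$ on $[1,n]$.

*One tensor-power state.* Fix $\tau\in\mathcal T(\mathcal N)$ and its projector $Q$. Define $\mathcal E_i(g)=\mathbb 1_i\otimes\operatorname{Tr}_i[\tau_ig]$, acting on site $i$. These maps are commuting orthogonal projections for the seminorm $\|g(\tau^{\otimes n})^{1/2}\|_2$.

Hence $\mathcal L=\sum_i(\mathrm{id}-\mathcal E_i)$ has spectrum in $\{0,\dots,n\}$, and the projection onto its kernel is $g\mapsto\operatorname{Tr}[\tau^{\otimes n}g]\,\mathbb 1$. The symmetric operator $g_\tau=p(\mathcal L)(Q)/\operatorname{Tr}Q\tau^{\otimes n}$ therefore satisfies

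$$\big\|(g_\tau-\mathbb 1)(\tau^{\otimes n})^{1/2}\big\|_2\le\frac{\gamma}{\sqrt{\operatorname{Tr}Q\tau^{\otimes n}}}\le n\gamma. \tag{15}$$

To bound $\nu(g_\tau)$, note that $\mathcal E_i(g)$ is a sum of $|E|^2$ terms $OgO^*$, each with a contraction $O$ on site $i$. Right multiplication by $O^*$ does not increase $\nu$. For left multiplication, write $KO=(KOK^+)K$, where $K^+$ is a left inverse of $K$. Expanding $KOK^+$ in products of matrix units on $R$ and $B$ shows that

$$\nu(\mathcal E_i(g))\le c'\nu(g),$$

with $c'$ depending only on $\mathcal N$.

Newton's expansion gives

$$p(\mathcal L)=\sum_{j=0}^kp_j\sum_{|S|=j}\ \prod_{i\in S}(\mathrm{id}-\mathcal E_i),$$

where $p_j$ is the $j$-th forward difference of $p$ at zero, so that $|p_j|\le2^j$. It follows that

$$\nu(g_\tau)\le n^2\sum_{j\le k}\binom nj(2+2c')^j\,\epsilon=2^{o(n)}\epsilon .$$

*All inputs.* Take a $1/(n|A|)$-net of the states on $R$ in operator norm. Add $\pi_R/n$ to each of its elements and normalize. This gives a set $\mathcal F$ of polynomial size such that every $\rho$ satisfies $\rho\le(1+1/n)\rho'$ for some $\rho'\in\mathcal F$. In that case $\tau_\rho^{\otimes n}\le3\tau_{\rho'}^{\otimes n}$.

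Let $g$ range over the operators $g_{\tau_{\rho'}}$ with $\rho'\in\mathcal F$, and set

$$Y=\sum_ggg^*,\qquad \Lambda=\{Y\ge\gamma^2\mathbb 1\}.$$

We have $\Lambda=\sum_gg\,(g^*Y^{-1}\Lambda)$ and $\|g^*Y^{-1}\Lambda\|_\infty\le1/\gamma$. Hence $\nu(\Lambda)\le2^{o(n)}\epsilon$.

Also $\|(\mathbb 1-\Lambda)g\|_\infty\le\gamma$. Together with (15), this gives, for every $\rho$,

$$\operatorname{Tr}(\mathbb 1-\Lambda)\tau_\rho^{\otimes n}\le3(n+1)^2\gamma^2 .$$

Since $\Lambda$ is symmetric, an arbitrary input on $R^n$ may be replaced by its average over permutations. The last of the three facts in Section III then bounds its rejection probability by $3q(n+1)^2\gamma^2=o(1)$. ∎

*Proof of Corollary 11.* We check the criterion of Theorem 10 for each $\alpha$. The statement about $E^{\rm sim}$ then follows from (1).

For a channel $x\mapsto|\psi_x\rangle$, we have $K|x\rangle=|x\rangle|\psi_x\rangle$. The function $G$ is jointly concave, and it is invariant under conjugating $\rho$ and $\tau$ by the same diagonal unitary. It therefore has a diagonal maximizer. Every diagonal state belongs to $\mathcal T(\mathcal N)$, so the criterion holds.

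For amplitude damping,

$$K|0\rangle=|00\rangle+\sqrt\eta\,|11\rangle,\qquad K|1\rangle=\sqrt{1-\eta}\,|10\rangle .$$

The set $\mathcal T(\mathcal N)$ contains every diagonal state $\tau$ with $\tau_1\le1-\eta$. Concavity and the phase-flip symmetry give a maximizer with $\rho$ and $\tau$ diagonal. For diagonal states,

$$\operatorname{Tr}_R[\rho^{1-\theta}K\tau^\theta K^*]=\operatorname{diag}\big(\rho_0^{1-\theta}\tau_0^\theta+(1-\eta)\rho_1^{1-\theta}\tau_1^\theta,\ \ \eta\rho_1^{1-\theta}\tau_0^\theta\big). \tag{16}$$

So the state $\sigma$ of Lemma 16 is diagonal as well.

If $\tau_1=0$, we are done. Otherwise $\rho_1>0$, so $\sigma$ and $\tau$ have full rank, and (14) gives

$$\sigma_1+\tau_1=\rho_1\le1,\qquad \frac{\sigma_1}{\tau_1}=\frac\eta{1-\eta}\Big(\frac{\sigma_0\tau_0}{\sigma_1\tau_1}\Big)^\theta .$$

The first relation implies $\sigma_0\tau_0\ge\sigma_1\tau_1$. The second then gives $\tau_1\le(1-\eta)(\sigma_1+\tau_1)\le1-\eta$, so the criterion holds.

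Finally, the two entries in (16) are at most $1$ and $\eta$, the first by Hölder's inequality. For $\rho=\pi_R$ and $\tau=|0\rangle\langle0|$, they tend to these values as $\theta\uparrow1$. Hence $I_{\max}(\mathcal N)=2\log(1+\sqrt\eta)$. ∎
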